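# How far the Hölder exponent of solution maps to weak vector equilibrium problems can be improved in ℝⁿ

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider weak vector equilibrium problems with $d+1$ criteria on a fixed compact convex subset of $\mathbb R^n$. The bifunctions are monotone, and they are Lipschitz and strongly convex of order $\alpha>2$ in the second argument. Known estimates give the Hölder exponent $1/(\alpha-1)$ for the solution as a function of the scalarization weight, and hence the bound $d(\alpha-1)$ for the dimension of the solution set. We show that both can be improved for every $n$, the first at almost every weight, and we construct examples that determine the order of the improvement. For fixed $\alpha,d$ and $n\to\infty$, the best almost everywhere exponent is $1/(\alpha-1)+e^{-\Theta(n)}$. The supremum of the packing dimensions of solution sets is $d(\alpha-1)-e^{-\Theta(n)}$, and that of their Hausdorff dimensions is $d(\alpha-1)-\Theta(\log n/n)$.

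**Keywords:** Vector equilibrium problem, solution mapping, Hölder continuity, linear scalarization, Hausdorff dimension.

**MSC(2010):** Primary: 49K40; Secondary: 90C31, 47H05, 28A78.

## 1. Introduction

Let $K\subset\mathbb R^n$ be nonempty, compact and convex, let $d\ge1$, and let $f=(f_0,\dots,f_d):K\times K\to\mathbb R^{d+1}$. The weak vector equilibrium problem asks for the points $x\in K$ with
$$f(x,y)\notin-\operatorname{int}\mathbb R^{d+1}_+,\qquad\forall y\in K.$$
Vector optimization problems and vector variational inequalities are special cases.

Hölder estimates for solutions of parametric equilibrium problems were first obtained under strong monotonicity assumptions; see [1], and [3] for pointwise estimates. Li and Li [11] treated set-valued solution maps by linear scalarization. For scalar problems, Anh, Khanh and Tam [2] used strong convexity in place of strong monotonicity. Preechasilp and Wangkeeree [15] combined these approaches. For a monotone bifunction that is strongly convex of order $\alpha$, they obtained the exponent $\gamma/(\alpha-\theta)$ under perturbations of size $|\mu-\mu'|^\gamma|x-y|^\theta$.

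The basic perturbation in this method is a change of the weight $\xi$ in $\sum\xi_if_i$. Any parameter that ranges over a simplex and enters a scalar problem affinely can be regarded as such a weight. For Lipschitz bifunctions one has $\gamma=\theta=1$, so the solution $x(\xi)$ is Hölder continuous with exponent $1/(\alpha-1)$. The weak solution set is the image of this map, so its dimension is at most $d(\alpha-1)$.

For $\alpha=2$ the map is Lipschitz; see [8, 9, 10] for its use in describing solution sets. For $\alpha>2$, the minimizer of $|x|^\alpha/\alpha-\mu x$ shows that the exponent can be attained, but only at the single value $\mu=0$. This leaves open whether it can be attained on a set of positive measure, and whether solution sets can be as large as the estimate allows.

The aim of this paper is to answer both questions for $\alpha>2$. Consider all problems in $\mathbb R^n$ satisfying assumptions (A1)–(A3) of Section 3. Let $\rho_n$ be the supremum of the exponents that are valid, for each such problem, at almost every weight. Let $\mathcal P_n$ and $\mathcal H_n$ be the suprema of the packing and Hausdorff dimensions of their solution sets. We prove that, for fixed $\alpha,d$ and $n\to\infty$,
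$$\rho_n=\frac1{\alpha-1}+e^{-\Theta(n)},\qquad \mathcal P_n=d(\alpha-1)-e^{-\Theta(n)},\qquad \mathcal H_n=d(\alpha-1)-\Theta\Big(\frac{\log n}{n}\Big).\tag{1.1}$$
Thus, in this setting, the exponent of [15] improves almost everywhere in each finite dimension, but no improvement is uniform in the dimension. We know of no earlier estimate of this kind in either direction. Optimization problems behave differently: for large $n$ their sharp almost everywhere exponent is $2/\alpha$ and their sharp dimension bound is $d\alpha/2$.

Section 2 collects definitions and tools. Section 3 proves the improved estimates, and Section 4 constructs the examples that limit them. Section 5 treats vector optimization.

## 2. Preliminaries

Throughout, $|\cdot|$ is the Euclidean norm, $\alpha>2$, and
$$H=\frac1{\alpha-1}\in(0,1),\qquad D=\frac dH=d(\alpha-1).$$
The letters $c,C$ denote positive constants depending only on $\alpha$ and $d$. Constants implicit in $\lesssim$, $\gtrsim$ and $O(\cdot)$ may also depend on $n$, on the problem, and on the cube $Q_0$ fixed in Section 3.

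Let $\Sigma=\{\xi\in\mathbb R^d_+:\xi_1+\dots+\xi_d\le1\}$, and put $\xi_0=1-\xi_1-\dots-\xi_d$. The weak solution set is denoted by $S_W$, and the $\xi$-solution set by
$$S(\xi)=\Big\{x\in K:\sum_{i=0}^d\xi_if_i(x,y)\ge0,\ \forall y\in K\Big\}.$$

**Definition 2.1.** (i) For $h>0$, a function $\varphi$ is *$h.\alpha$-strongly convex* on $K$ if, for all $y,z\in K$ and $t\in(0,1)$,
$$\varphi(ty+(1-t)z)\le t\varphi(y)+(1-t)\varphi(z)-ht(1-t)|y-z|^\alpha.$$

(ii) A map $x$ on $\Sigma$ is *$\rho$-Hölder at $\xi$* if $\limsup_{\xi'\to\xi}|x(\xi')-x(\xi)|/|\xi'-\xi|^\rho<\infty$.

By Clarkson's inequality, $|\cdot|^\alpha$ satisfies (i) on $\mathbb R^n$ with $h$ depending only on $\alpha$. A finite-valued supremum of $h.\alpha$-strongly convex functions is again $h.\alpha$-strongly convex.

We write $\dim_{\mathcal H}$ and $\dim_{\mathcal P}$ for Hausdorff and packing dimension [7]. The packing dimension of a set is the infimum, over its countable covers by bounded sets, of the supremum of their upper box dimensions. Both dimensions are countably stable, and a $\rho$-Hölder map multiplies each by at most $1/\rho$.

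**Lemma 2.2** ([11, Theorems 2.1 and 2.2], [15, Lemmas 2.3 and 2.4]). *If every $f_i(x,\cdot)$ is convex, then $S_W=\bigcup_{\xi\in\Sigma}S(\xi)$. If, moreover, $f(x,x)=0$ and $f(\cdot,y)$ is continuous for all $x,y\in K$, then every $S(\xi)$ is nonempty.*

**Lemma 2.3** ([13, Theorem 1.2]). *If $Z,Z'$ are independent, identically distributed, finitely supported random vectors in $\mathbb R^n$, then $\mathbb E|Z-Z'|^\alpha\ge2\,\mathbb E|Z-\mathbb EZ|^\alpha$.*

The next fact is standard, and we include its proof.

**Lemma 2.4.** *Let $(u_t)$ and $(v_t)$ be finite families in $\mathbb R^n$ with $|\langle u_t,u_s\rangle-\langle v_t,v_s\rangle|\le\eta$ for all $s,t$. Then some orthogonal matrix $U$ satisfies $|v_t-Uu_t|\le C_n\sqrt\eta$ for all $t$, where $C_n$ depends only on $n$.*

*Proof.* Among the vectors $(u_t,v_t)\in\mathbb R^{2n}$, choose a basis of their span with maximal volume. By Cramer's rule, each of the vectors is a combination of this basis with coefficients in $[-1,1]$. So it suffices to treat at most $2n$ pairs.

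Let $F,G$ have these $u_t,v_t$ as columns, and put $|F|=(F^TF)^{1/2}$. Write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Frobenius norms. Polar decomposition gives $\|FG^T\|_1=\||F||G|\|_1\ge\operatorname{tr}(|F||G|)$. Hence
$$\min_U\|G-UF\|_2^2=\|F\|_2^2+\|G\|_2^2-2\|FG^T\|_1\le\||F|-|G|\|_2^2\le\|F^TF-G^TG\|_1.$$
The last step is the Powers–Størmer inequality [14]. The right side is at most $4n^2\eta$. □

## 3. Hölder continuity of solution maps

We call a problem *admissible* if the following assumptions hold for $i=0,\dots,d$.

**(A1)** $f_i(x,x)=0$ and $f_i(x,y)+f_i(y,x)\le0$ for all $x,y\in K$.

**(A2)** There are $L,h>0$ such that every $f_i(x,\cdot)$ is $L$-Lipschitz and $h.\alpha$-strongly convex on $K$.

**(A3)** $S(\xi)\neq\emptyset$ for all $\xi\in\Sigma$.

These are the hypotheses of [15, Theorem 3.7] for a fixed constraint set and Lipschitz bifunctions vanishing on the diagonal. The first lemma recovers the known estimate in a form that we can refine.

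**Lemma 3.1.** *For an admissible problem, $S(\xi)$ is a singleton $\{x(\xi)\}$, and $|x(\xi')-x(\xi)|\lesssim|\xi'-\xi|^H$. There are vectors $P_0(\xi),\dots,P_d(\xi)$ of norm at most $2L$ such that $\sum_i\xi_iP_i(\xi)=0$ and*
$$f_i(x(\xi),y)\ge\langle P_i(\xi),y-x(\xi)\rangle+h|y-x(\xi)|^\alpha,\qquad\forall y\in K.\tag{3.1}$$

*Proof.* Let $x\in S(\xi)$. Extend each $f_i(x,\cdot)$ to an $L$-Lipschitz convex function on $\mathbb R^n$. The point $x$ minimizes $\sum\xi_if_i(x,\cdot)$ on $K$. Hence these extensions have subgradients $v_i$ at $x$ such that $\bar v=\sum\xi_iv_i$ satisfies $\langle\bar v,y-x\rangle\ge0$ on $K$.

Put $P_i=v_i-\bar v$, so that $f_i(x,y)\ge\langle P_i,y-x\rangle$ on $K$. Apply this at $x+t(y-x)$, use strong convexity, divide by $t$, and let $t\downarrow0$. This gives (3.1).

Let $\xi',x',P_i'$ be a second such system. By (3.1) and (A1),
$$\langle P_i'-P_i,x'-x\rangle\ge2h|x'-x|^\alpha.\tag{3.2}$$
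With $p_i=P_0-P_i$, we also have
$$\sum_{i=0}^d\xi_i'\langle P_i'-P_i,x'-x\rangle=\sum_{i=1}^d(\xi_i'-\xi_i)\langle p_i,x'-x\rangle.\tag{3.3}$$
Thus $|x'-x|^\alpha\lesssim|\xi'-\xi||x'-x|$, which gives uniqueness and the Hölder estimate. □

Fix a closed axis-parallel cube $Q_0\subset\operatorname{int}\Sigma$, and identify it with $[0,1]^d$ by a homothety. On $Q_0$ all weights are bounded away from zero. The terms on the left of (3.3) are nonnegative by (3.2). Therefore each $p=p_i$ is bounded and satisfies
$$q(\xi,\xi'):=\langle p(\xi')-p(\xi),x(\xi')-x(\xi)\rangle=O(|\xi'-\xi|^{1+H}).$$
For four points $\xi,\xi',\zeta,\zeta'$ in a subset of $Q_0$ of diameter $R$, it follows that
$$\langle p(\xi)-p(\xi'),x(\zeta)-x(\zeta')\rangle+\langle p(\zeta)-p(\zeta'),x(\xi)-x(\xi')\rangle=O(R^{1+H}).\tag{3.4}$$
Indeed, the left side equals $q(\xi,\zeta')+q(\xi',\zeta)-q(\xi,\zeta)-q(\xi',\zeta')$.

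On a line parallel to the $i$th axis, we write $x(t)$ and $p(t)=p_i(t)$, and put
$$a(t,s)=\langle p(t),x(s)-x(t)\rangle.$$
By (3.2) and (3.3), for $t\le s$,
$$0\le a(t,s)\lesssim(s-t)^H,\qquad|x(s)-x(t)|^\alpha\lesssim(s-t)\,a(t,s).\tag{3.5}$$
The failure of $a$ to be additive is given by
$$a(t,s)+a(s,t')-a(t,t')=\langle p(s)-p(t),x(t')-x(s)\rangle.\tag{3.6}$$

A dyadic subcube of $Q_0$ has *generation* $m$ if its side is $r=2^{-m}$. For a family $\mathcal F$ of such closed cubes, let $\mathcal F_m$ consist of those of generation $m$. We say that $\mathcal F$ *has gain $\kappa$* if
$$\sum_{Q\in\mathcal F_m}\big(\operatorname{diam}x(Q\cap\mathcal L)\big)^\alpha\lesssim r^{H+\kappa},\tag{3.7}$$
uniformly over all $m$ and all axis-parallel lines $\mathcal L$ whose fixed coordinates are not dyadic rationals. Lemma 3.1 gives this with $\kappa=0$.

**Lemma 3.2.** *Let $A=7/(1-H)$. The family of all dyadic cubes has gain $\kappa=A^{-n}/10$.*

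*Proof.* Fix a line. In each dyadic interval $J$ of length $r$, choose $t_J\le s_J$ realizing $\operatorname{diam}x(J)$. By (3.5), it suffices to prove $\sum_Ja(t_J,s_J)\lesssim r^{H+\kappa-1}$.

Measure $t$ in units of $r$ and $x$ in units of $r^H$, leaving $p$ unchanged. The Hölder estimate for $x$ is preserved. Put
$$N=r^{-1/10},\qquad\varepsilon=r^\kappa=N^{-A^{-n}}.$$
It is enough to show, in the new units, that
$$\sum a(t_J,s_J)\lesssim\varepsilon N\tag{3.8}$$
over any run of at most $N$ consecutive intervals. On such a run, both $q$ and the error in (3.4) are $O(rN^{1+H})=O(N^{-8})$.

*Step 1: a normal form.* Let $o$ be the left end of the run. At all the points $t_J,s_J$, define
$$u=(x-x(o))+(p-p(o)),\qquad v=(x-x(o))-(p-p(o)).$$
By (3.4), Lemma 2.4 applies with $\eta=O(N^{-8})$. Let $U$ be the resulting matrix. Then $X=(u+Uu)/2$ and $Y=(u-Uu)/2$ differ from $x-x(o)$ and $p-p(o)$ by $O(N^{-4})$.

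Split $\mathbb R^n$ orthogonally into $\ker(U-I)$, $\ker(U+I)$, and $k\le n/2$ rotation planes of $U$. The component of $Y$ in the first kernel vanishes, as does the component of $X$ in the second. On the $j$th plane, $I+U$ and $I-U$ are nonzero multiples of rotations. So there is $\lambda_j>0$ such that the components in this plane satisfy
$$|Y_j(t)-Y_j(s)|=\lambda_j|X_j(t)-X_j(s)|.$$
For any four of our points,
$$\langle p(t)-p(t'),x(s)-x(s')\rangle=\sum_{j=1}^k\langle Y_j(t)-Y_j(t'),X_j(s)-X_j(s')\rangle+O(N^{-3}),\tag{3.9}$$
and $N^{-3}\le\varepsilon$.

*Step 2: an intermediate scale.* Put $\tau_j=\max\{1,\lambda_j^{-1/2}\}$, and order the planes so that $\tau_1\le\dots\le\tau_k$. Define $T_i\ge1/\varepsilon$ by
$$T_i^{1-H}=\varepsilon^{-1}\prod_{j\le i}(\tau_j/\varepsilon)^2,\qquad0\le i\le k.$$
Let $i$ be the first index such that $i=k$ or $\tau_{i+1}>T_i/\varepsilon$. For $l<i$ we have $\tau_{l+1}/\varepsilon\le T_l^3$, and hence $T_{l+1}\le T_l^A$. Since $T_0\le\varepsilon^{-A}$ and $i+1\le n$,
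$$T:=T_i\le\varepsilon^{-A^n}=N.$$

*Step 3: grouping the intervals.* Cut the run into $O(N/T)$ pieces of at most $T$ consecutive intervals, and fix one piece. For $j>i$, the oscillation of $Y_j$ on this piece is $O(\tau_j^{-2}T)=O(\varepsilon/\tau_j)$. For each $j\le i$, divide the $j$th plane into squares of side $\varepsilon/\tau_j$. Sort the intervals $J$ into classes according to the squares containing $Y_1(t_J),\dots,Y_i(t_J)$. Since $Y$ is bounded, there are $O(\varepsilon T^{1-H})$ classes.

Let $t_1\le s_1\le t_2\le\dots\le t_g\le s_g$ be the points of one class. Since $\lambda_j\tau_j^2\ge1$, we have, for all $j,l,l'$,
$$|Y_j(t_l)-Y_j(t_{l'})|\lesssim\varepsilon/\tau_j,\qquad|X_j(t_l)-X_j(t_{l'})|\lesssim\varepsilon\tau_j.\tag{3.10}$$
For $l<g$, (3.6), (3.4) and the bound for $q$ give
$$a(t_l,s_l)+a(s_l,t_{l+1})-a(t_l,t_{l+1})=-\langle p(t_{l+1})-p(t_l),x(s_l)-x(t_l)\rangle+O(N^{-8}).$$
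The right side is $O(\varepsilon)$ by (3.9), (3.10) and $|X(s_l)-X(t_l)|\lesssim1$. We discard the nonnegative term $a(s_l,t_{l+1})$ and use (3.9) and (3.10) again:
$$a(t_l,s_l)\le a(t_l,t_{l+1})+O(\varepsilon)=\langle p(t_1),x(t_{l+1})-x(t_l)\rangle+O(\varepsilon).$$
These inner products telescope, and $a(t_g,s_g)\lesssim1$. Thus the class contributes $O(T^H+\varepsilon g)$. Summing over the classes gives $O(\varepsilon T)$ for the piece, and (3.8) follows. □

For Hausdorff dimension we may choose the scale separately at each point, which allows a much larger gain. In the next two lemmas, let $n\ge2$ and
$$b=\frac8{H(1-H)},\qquad\kappa=\frac{\log n}{24\,b\,d\,n}.\tag{3.11}$$
Call a dyadic cube of side $r$ *active* if it contains points $\xi,\xi',\zeta,\zeta'$ such that, for some $i$,
$$|\langle p_i(\xi)-p_i(\xi'),x(\zeta)-x(\zeta')\rangle|>r^{H+\kappa}.$$
Call a cube of generation $m$ *quiet* if no dyadic cube containing it, of generation in $[(1-b\kappa)m,m]$, is active.

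**Lemma 3.3.** *Every point of $Q_0$ belongs to quiet cubes of arbitrarily large generation.*

*Proof.* Suppose not, and take a nested sequence of dyadic cubes, one of each generation, containing an exceptional point. For every large $m$, the sequence has an active cube of generation in $[(1-b\kappa)m,m]$.

Let $T$ be large. Apply this with $m=\lceil T(1+4b\kappa)^j\rceil$ for $j=1,\dots,d(2n+1)$. By (3.11),
$$(1-b\kappa)(1+4b\kappa)\ge1+2b\kappa,\qquad(1+4b\kappa)^{d(2n+1)}\le\sqrt n\le\frac1{3\kappa}.$$
Hence we find $2n+1$ nested cubes, active for the same $i$, whose generations satisfy
$$T\le m_j\le\frac T{2\kappa},\qquad m_{j+1}\ge(1+b\kappa)m_j.$$
Put $r_j=2^{-m_j}$. Let $y_j$ and $z_j$ be increments of $p_i$ and $x$ that make the $j$th cube active. The square matrix
$$G_{jl}=r_j^{-H}\langle z_j,y_l\rangle,\qquad1\le j,l\le2n+1,$$
has rank at most $n$ and bounded entries, and $|G_{jj}|>r_j^\kappa$.

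For $l>j$, applying (3.4) in the $j$th cube gives $|G_{jl}|\lesssim(r_l/r_j)^H+r_j$. Changing the entries above the diagonal by $O(2^{-T})$, we therefore obtain a matrix $G'$ with $|G'_{jl}|\lesssim(r_l/r_j)^H$ for $l>j$. Multilinearity of the determinant and the rank bound give
$$|\det G'|\lesssim2^{-(n+1)T}.\tag{3.12}$$

Now multiply each $G'_{jl}$ by $(r_j/r_l)^{H/2}$. This preserves the determinant and the diagonal. For $l\ne j$ we have $|m_j-m_l|\ge b\kappa m_j/2$. So the off-diagonal entries of row $j$ become
$$O(2^{-H|m_j-m_l|/2})=O(r_j^{2\kappa}).$$
They are negligible compared with the diagonal entry as $T\to\infty$. Thus, for large $T$,
$$|\det G'|\ge\tfrac12\prod_jr_j^\kappa\ge\tfrac12\,2^{-(n+1/2)T},$$
contradicting (3.12). □

**Lemma 3.4.** *The family of quiet cubes has the gain $\kappa$ given in (3.11).*

*Proof.* Fix $m$ and a line, and put $m_0=\lceil(1-b\kappa)m\rceil$. Write $a(J)=a(t,s)$ for $J=[t,s]$. For $m_0\le l\le m$, consider the generation-$l$ ancestors of the quiet generation-$m$ cubes that meet the line. Let $V_l$ be the sum of $a(J)$ over their traces $J$ on the line.

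None of these cubes is active. By (3.6) and the nonnegativity of $a$,
$$V_{l+1}\le V_l+2^{l(1-H-\kappa)}.$$
Also $V_{m_0}\lesssim2^{m_0(1-H)}\lesssim2^{m(1-H-\kappa)}$, because $b(1-H)\ge1$. Since $\kappa<1-H$, summation gives $V_m\lesssim r^{H+\kappa-1}$.

If $t\le s$ lie in the trace $J$ of a quiet cube, two applications of (3.6) give $a(t,s)\le a(J)+2r^{H+\kappa}$. Now (3.5) yields (3.7). □

**Lemma 3.5.** *If $\mathcal F$ has gain $\kappa$, then $\sum_{Q\in\mathcal F_m}(\operatorname{diam}x(Q))^{D+1}\lesssim r^{H+\kappa}$.*

*Proof.* Let $\delta=\operatorname{diam}x(Q)$, so that $\delta^{1/H}\lesssim r$. Some two points of $Q$ differing in only one coordinate have images at distance at least $\delta/d$. Translate this pair inside $Q$, in the other coordinates, by at most a small constant times $\delta^{1/H}$. By Lemma 3.1, the images remain at distance at least $\delta/(2d)$.

Thus $\operatorname{diam}x(Q\cap\mathcal L)\gtrsim\delta$ on a set of parallel lines of measure $\gtrsim\delta^{(d-1)/H}$. Integrate (3.7) over the lines in each of the $d$ directions, and use $\alpha+(d-1)/H=D+1$. □

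**Theorem 3.6.** *Let $\alpha>2$, let $A$ and $b$ be as above, and consider an admissible problem in $\mathbb R^n$.*

(i) *With $\rho=H+\dfrac{A^{-n}}{20(D+1)}$, the map $x$ is $\rho$-Hölder at almost every $\xi\in\Sigma$, and $\dim_{\mathcal P}S_W\le d/\rho$.*

(ii) *If $n\ge2$ and $\rho'=H+\dfrac{\log n}{24\,b\,d\,(D+1)\,n}$, then $\dim_{\mathcal H}S_W\le d/\rho'$.*

*Proof.* By Lemma 2.2, $S_W=x(\Sigma)$. Both dimensions of $x(\partial\Sigma)$ are at most
$$\frac{d-1}H\le\frac d{H+1/(D+1)},$$
which is below the asserted bounds. Countably many cubes $Q_0$ cover $\operatorname{int}\Sigma$, so it suffices to treat one of them. Note that $H(D+1)=d+H$.

(i) Let $\kappa=A^{-n}/10$. Call a cube $Q$ of side $r$ *bad* if $\operatorname{diam}x(Q)>r^\rho$. By Lemmas 3.2 and 3.5, the number of bad cubes of side $r$ is
$$O(r^{H+\kappa-\rho(D+1)})=O(r^{-d+\kappa/2}).$$
Their $r$-neighborhoods have total measure $O(r^{\kappa/2})$. By the Borel–Cantelli lemma, almost every interior point of $Q_0$ lies in these neighborhoods for only finitely many generations. The map $x$ is $\rho$-Hölder at each such point.

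Next, cover each bad cube by $O(r^{-D(\rho-H)})=O(r^{-\kappa/2})$ cubes of side $r^{\rho/H}$. Together with the cubes that are not bad, these give a cover of $x(Q_0)$ by $O(r^{-d})$ sets of diameter $O(r^\rho)$. So $x(Q_0)$ has upper box dimension at most $d/\rho$.

(ii) Let $\kappa$ be as in (3.11), and let $\mathcal F$ be the family of quiet cubes. For $d/\rho'<s<D+1$, Lemmas 3.4 and 3.5 and Hölder's inequality give
$$\sum_{Q\in\mathcal F_m}(\operatorname{diam}x(Q))^s\lesssim(r^{-d})^{1-\frac s{D+1}}(r^{H+\kappa})^{\frac s{D+1}}=r^{s\rho'-d}.$$
This is summable over $m$. By Lemma 3.3, the quiet cubes beyond any given generation cover $Q_0$. Hence $x(Q_0)$ has zero $s$-dimensional Hausdorff measure. □

## 4. Sharpness of the estimates

We shall first prescribe the vectors $x(\xi)$ and $P_i(\xi)$ on a set of positive measure, and then extend them to bifunctions. The extension follows the classical method of Minty [12] and Debrunner and Flor [6], with Lemma 2.3 preserving the modulus.

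**Lemma 4.1.** *Let $K$ be the closed ball of radius $R$ about $0$, and let $\eta>0$. Suppose that $\Gamma\subset K\times\mathbb R^n$ is bounded and*
$$\langle v-v',z-z'\rangle\ge\eta|z-z'|^\alpha,\qquad\forall(z,v),(z',v')\in\Gamma.\tag{4.1}$$
*Then some Lipschitz function $\varphi:K\times K\to\mathbb R$ satisfies (A1), (A2), and $\varphi(z,y)\ge\langle v,y-z\rangle$ for all $(z,v)\in\Gamma$ and $y\in K$.*

*Proof.* Adjoin to $\Gamma$ all pairs $(z,\Lambda z)$ with $|z|=2R$. For large $\Lambda$, (4.1) is preserved. We claim that for any $y\in K$, a pair $(y,w)$ can then be adjoined without violating (4.1).

The requirements on $w$ are linear inequalities. Those coming from the $2n$ points of the sphere on the axis-parallel lines through $y$ confine $w$ to $[-2R\Lambda,2R\Lambda]^n$. By compactness, it suffices to solve each finite subsystem. By Farkas' lemma, this is possible if
$$\mathbb E\langle V,Z-y\rangle\ge\eta\,\mathbb E|Z-y|^\alpha$$
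whenever $(Z,V)$ is a finitely supported random element of the current set with $\mathbb EZ=y$. Taking an independent copy $(Z',V')$, we have
$$\mathbb E\langle V,Z-y\rangle=\tfrac12\mathbb E\langle V-V',Z-Z'\rangle\ge\tfrac\eta2\mathbb E|Z-Z'|^\alpha.$$
Lemma 2.3 proves the claim.

Repeat this along a dense sequence in $K$, and then discard the pairs on the sphere. We obtain a bounded set $\Gamma'\supset\Gamma$ that satisfies (4.1) and has first coordinates dense in $K$. For $(z,v)\in\Gamma'$, put
$$F_{z,v}(y)=\langle v,y-z\rangle+\tfrac\eta2|y-z|^\alpha.$$
These functions have a common Lipschitz constant $L$ on $K$ and a common modulus of strong convexity. Define
$$\varphi(x,y)=\sup_{(z,v)\in\Gamma'}\big(F_{z,v}(y)-L|x-z|\big).$$
This function is Lipschitz and satisfies (A2) and the required lower bound. By density, $\varphi(x,x)\ge0$. Finally, (4.1) gives
$$F_{z,v}(y)-L|x-z|+F_{z',v'}(x)-L|y-z'|\le F_{z,v}(z')+F_{z',v'}(z)\le0.$$
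Thus $\varphi(x,y)+\varphi(y,x)\le0$, and (A1) follows. □

The construction groups the digits of the parameter into blocks. Within a block, $p$ depends on $x$ through a skew matrix, which contributes nothing to $q$. Blocks far apart share coordinates, as distant scales do in Assouad's embedding [5]. One further coordinate cancels the mixed terms, as in the group law of the Heisenberg group. The resulting positivity condition is related to the cone condition for the vertical curves studied in [4].

Put $\beta=H/4$. Fix an integer $B$, depending only on $\alpha$ and $d$, such that
$$\vartheta:=B^{-\beta/2}\le\frac1{100d}.$$
Let $M$ and $\ell_1,\ell_2,\dots$ be positive integers. Put $m_j=\ell_1+\dots+\ell_j$, with $m_j=0$ for $j\le0$, and assume that
$$\ell_{j+1}\ge\ell_j/2,\qquad m_j\ge5\alpha\,m_{j-M}\qquad(j\ge1).\tag{4.2}$$
Define
$$w_j=j+5\alpha m_{j-M},\qquad y_j=H(m_j+j+w_j+\beta\ell_j),\qquad\sigma_j=w_j+y_j+\beta\ell_j.$$
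In particular,
$$\sigma_j\le Hm_j+C(j+m_{j-M}+\ell_j).\tag{4.3}$$

**Lemma 4.2.** *Assume (4.2), and let $n\ge d(MB+1)$. There are an admissible problem in $\mathbb R^n$, with $f$ Lipschitz on $K\times K$, and a compact set $F\subset\Sigma$ of positive measure such that, uniformly in $j$,*
$$\xi,\xi'\in F,\quad|\xi-\xi'|>B^{-m_j}\quad\Longrightarrow\quad|x(\xi)-x(\xi')|\gtrsim B^{-\sigma_j}.\tag{4.4}$$

*Proof. Step 1: amplitudes.* The definitions and (4.2) give
$$\alpha y_j=m_j+j+\sigma_j,\qquad y_{j+1}\ge y_j+\beta\ell_j,\qquad\min\{w_{j+M},y_{j+M}\}\ge\alpha y_j.\tag{4.5}$$
For the second relation, use $y_{j+1}-y_j\ge H(\ell_{j+1}-\beta\ell_j)\ge H\ell_j/4$. For the third, the minimum is at least $Hw_{j+M}\ge5\alpha Hm_j$, while $y_j\le5Hm_j$. It follows also that $\sigma_j\le w_{j+1}+y_{j+1}\le\sigma_{j+1}$.

The $j$th *block* consists of the integers $l$ with $m_{j-1}<l\le m_j$. For such $l$, put
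$$\pi_l=B^{-w_j}\vartheta^{\,l-m_{j-1}},\qquad\epsilon_l=B^{-y_j}\vartheta^{\,l-m_{j-1}}.$$
Summing geometric series, we obtain
$$\sum_{l>m_{j-1}}\pi_l\le2\vartheta B^{-w_j},\qquad\sum_{l>m_{j-1}}\epsilon_l\le2\vartheta B^{-y_j}.\tag{4.6}$$
In particular, both full sums are at most $1$.

*Step 2: a one-parameter family.* Let
$$E=\{t\in[0,1]:\operatorname{dist}(t,B^{-m_j}\mathbb Z)\ge B^{-m_j-j}\text{ for all }j\ge1\}.$$
This compact set has measure at least $1-2/(B-1)>0$, and its points have unique expansions in base $B$.

Index the standard basis of $\mathbb R^{MB}$ as $e_{g,u}$, with $g\in\mathbb Z/M\mathbb Z$ and $0\le u<B$. Define a skew form $\omega(v,v')=\langle Wv,v'\rangle$ by
$$\omega(e_{g,u},e_{g',u'})=\begin{cases}\operatorname{sgn}(u'-u),&g=g',\\0,&g\ne g'.\end{cases}$$
If $l$ is in block $j$ and $u$ is the $l$th digit of $t\in E$, put $e_l(t)=e_{j\bmod M,\,u}$. Define bounded maps from $E$ to $\mathbb R^{MB+1}$ by
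$$X(t)=\Big(\sum_k\epsilon_ke_k(t),\ -\sum_{l<k}\pi_l\epsilon_k\,\omega(e_l(t),e_k(t))\Big),\qquad Y(t)=\Big(\sum_l\pi_lWe_l(t),\ 1\Big).$$

Let $t<s$ be points of $E$ whose digits first differ at position $l_0$, in block $j$. Then $s-t\ge B^{-m_j-j}$. Write $\Delta X=X(s)-X(t)$, $\Delta Y=Y(s)-Y(t)$ and $\delta_l=e_l(s)-e_l(t)$. Only terms with $k\ge l_0$ contribute to $\Delta X$, so (4.6) gives
$$|\Delta X|\le4\sum_{k\ge l_0}\epsilon_k\le B^{-y_j}.\tag{4.7}$$
Direct expansion gives
$$\langle Y(t),\Delta X\rangle=\sum_{l\ge k}\pi_l\epsilon_k\,\omega(e_l(t),\delta_k)-\sum_{l<k}\pi_l\epsilon_k\,\omega(\delta_l,e_k(s)),\tag{4.8}$$
$$\langle\Delta Y,\Delta X\rangle=\sum_{l,k}\pi_l\epsilon_k\,\omega(\delta_l,\delta_k).\tag{4.9}$$
In both formulas, a term vanishes unless $l,k\ge l_0$ and their block numbers are congruent modulo $M$.

The term $l=k=l_0$ of (4.8) equals $\pi_{l_0}\epsilon_{l_0}\ge B^{-\sigma_j}$. Every other contributing pair lies in one of the following groups. For each group, we bound the total weight $\sum\pi_l\epsilon_k$ using (4.5) and (4.6).

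- Both indices are in block $j$. The weight is at most $((1-\vartheta)^{-2}-1)\pi_{l_0}\epsilon_{l_0}\le3\vartheta\pi_{l_0}\epsilon_{l_0}$.
- Both are in later blocks. The weight is at most $4\vartheta^2B^{-\sigma_j}$.
- At least one is in a block numbered $j+M$ or higher. The weight is at most $4\vartheta B^{-\alpha y_j}\le4\vartheta B^{-\sigma_j}$.

The values of $\omega$ in (4.8) have modulus at most $2$. Hence
$$\langle Y(t),\Delta X\rangle\ge\tfrac34B^{-\sigma_j}.\tag{4.10}$$
In (4.9), the terms with $l,k$ in a common block cancel, because there $\pi_l\epsilon_k=\pi_k\epsilon_l$. The remaining pairs belong to the third group. Thus
$$|\langle\Delta Y,\Delta X\rangle|\le16\vartheta B^{-\alpha y_j}\le\frac1{4d}B^{-\alpha y_j}.$$
For $\zeta\in\{0,d\}$, we combine this with (4.5), (4.7) and (4.10):
$$\begin{aligned}\langle(s-\zeta)Y(s)-(t-\zeta)Y(t),\Delta X\rangle&=(s-t)\langle Y(t),\Delta X\rangle+(s-\zeta)\langle\Delta Y,\Delta X\rangle\\&\ge\tfrac12B^{-\alpha y_j}\ge\tfrac12|\Delta X|^\alpha.\end{aligned}\tag{4.11}$$

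*Step 3: the vector problem.* Let $F=\{(t_1,\dots,t_d)/d:t_\nu\in E\}\subset\Sigma$. For $\xi=(t_1,\dots,t_d)/d\in F$ and $0\le i\le d$, put
$$z(\xi)=\big(X(t_\nu)\big)_{\nu=1}^d,\qquad P_i(\xi)=\big((t_\nu-d\,\mathbf 1_{\{i=\nu\}})Y(t_\nu)\big)_{\nu=1}^d.$$
Append zero coordinates to reach dimension $n$. Then $\sum_i\xi_iP_i(\xi)=0$. By (4.11), each set $\{(z(\xi),P_i(\xi)):\xi\in F\}$ satisfies (4.1) with $\eta=d^{1-\alpha/2}/2$.

Apply Lemma 4.1 to these sets on a common ball $K$, obtaining $f_0,\dots,f_d$. Lemma 2.2 gives (A3), so the problem is admissible. For $\xi\in F$ and $y\in K$,
$$\sum_i\xi_if_i(z(\xi),y)\ge\Big\langle\sum_i\xi_iP_i(\xi),\,y-z(\xi)\Big\rangle=0.$$
Thus $x=z$ on $F$.

If $|\xi-\xi'|>B^{-m_j}$, then $|t_\nu-t'_\nu|>B^{-m_j}$ for some $\nu$. The digits of $t_\nu$ and $t'_\nu$ therefore differ within the first $j$ blocks. Since $Y$ is bounded and $(\sigma_j)$ is nondecreasing, (4.10) gives (4.4). □

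**Theorem 4.3.** *Let $\alpha>2$ and $d\ge1$. For every $n\ge n_0(\alpha,d)$, each of the following holds for some admissible problem on a ball $K\subset\mathbb R^n$, with $f$ Lipschitz on $K\times K$.*

(i) *The map $x$ fails to be $(H+e^{-cn})$-Hölder at every point of a set of positive measure, and $\dim_{\mathcal P}S_W\ge D-e^{-cn}$.*

(ii) *$\dim_{\mathcal H}S_W\ge D-C\log n/n$.*

*Proof.* Let $M$ be the largest integer with $d(MB+1)\le n$. For large $n$, it is comparable to $n$ and at least $10\alpha$. For a sequence satisfying (4.2), put
$$\rho_-=\liminf_j\frac{\sigma_j}{m_j},\qquad\rho_+=\limsup_j\frac{\sigma_j}{m_{j-1}}.$$
The estimate (4.4) has three consequences.

First, let $\xi$ be a density point of $F$. For every large $j$, there is $\xi'\in F$ with $B^{-m_j}<|\xi'-\xi|\le2B^{-m_j}$. So $x$ is not $\rho$-Hölder at $\xi$ for any $\rho>\rho_-$.

Second, in any countable cover of $x(F)$, some member has a preimage in $F$ of positive outer measure. For every $j$, this preimage contains at least a constant times $B^{dm_j}$ points at mutual distances greater than $B^{-m_j}$. That member has upper box dimension at least $d/\rho_-$. Hence $\dim_{\mathcal P}S_W\ge d/\rho_-$.

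Third, let $\rho>\rho_+$. Given distinct nearby $\xi,\xi'\in F$, choose $j$ with $B^{-m_j}<|\xi-\xi'|\le B^{-m_{j-1}}$. Then $|x(\xi)-x(\xi')|\gtrsim|\xi-\xi'|^\rho$. So $x$ has a $1/\rho$-Hölder inverse on small pieces of $F$, and $\dim_{\mathcal H}S_W\ge d/\rho_+$.

(i) Take
$$\ell_{kM+i}=2^{M-i}M^kk!\qquad(k\ge0,\ 1\le i\le M).$$
Then $\ell_{j+1}\ge\ell_j/2$, and the ratios $\ell_{j+M}/\ell_j$ are at least $M$ and tend to infinity. Thus (4.2) holds and $(j+m_{j-M})/m_j\to0$. When $M$ divides $j$, we have $\ell_j/m_j\le1/(2^M-1)$. By (4.3), $\rho_-\le H+C2^{-M}$, and (i) follows.

(ii) Take $\ell_j=\lceil M^{j/M}\rceil$. This sequence is nondecreasing and $m_j\ge Mm_{j-M}/2$, so (4.2) holds. Moreover,
$$\frac j{m_j}\to0,\qquad\frac{\ell_j}{m_j}\to1-M^{-1/M}\le\frac{\log M}M.$$
By (4.3), $\rho_+\le H+C\log M/M$, and (ii) follows. □

Theorems 3.6 and 4.3 together give the precise form of (1.1).

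**Corollary 4.4.** *Let $\alpha>2$, $d\ge1$ and $n\ge n_0(\alpha,d)$. For the class of admissible problems in $\mathbb R^n$,*
$$e^{-Cn}\le\rho_n-H\le e^{-cn},\qquad e^{-Cn}\le D-\mathcal P_n\le e^{-cn},\qquad c\,\frac{\log n}n\le D-\mathcal H_n\le C\,\frac{\log n}n.$$

**Remark 4.5.** The obstruction does not come from the choice of linear scalarization. In the example for Theorem 4.3(i), any $\rho$-Hölder map from a subset of $\mathbb R^d$ onto $S_W$ satisfies $\rho\le d/\dim_{\mathcal P}S_W\le H+e^{-cn}$.

## 5. Application

Let $g_0,\dots,g_d$ be Lipschitz and $h.\alpha$-strongly convex on $K$. The bifunctions $f_i(x,y)=g_i(y)-g_i(x)$ define an admissible problem, and $S_W$ is the weakly efficient set of $(g_0,\dots,g_d)$. Here Minty's parametrization of a monotone graph [12] gives an improvement independent of $n$.

**Proposition 5.1.** *For such an optimization problem, $x$ is $2/\alpha$-Hölder at almost every weight, and $\dim_{\mathcal P}S_W\le d\alpha/2$. For every sufficiently large $n$, there is such a problem with $|x(\xi)-x(\xi')|$ comparable to $|\xi-\xi'|^{2/\alpha}$ on $\Sigma$, and hence with $\dim_{\mathcal H}S_W=d\alpha/2$.*

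*Proof.* Put $g_\xi=\sum\xi_ig_i$ and $G(\xi)=((g_0-g_i)(x(\xi)))_{i=1}^d$. By (3.1),
$$g_\xi(x(\xi'))-g_\xi(x(\xi))\ge h|x(\xi')-x(\xi)|^\alpha.$$
Adding the inequality with $\xi$ and $\xi'$ interchanged gives
$$2h|x(\xi')-x(\xi)|^\alpha\le\langle\xi'-\xi,G(\xi')-G(\xi)\rangle\le\tfrac14|\xi'+G(\xi')-\xi-G(\xi)|^2.$$
On $\operatorname{int}\Sigma$, the continuous map $G$ is the gradient of the convex function $\xi\mapsto-\min_Kg_\xi$. By Alexandrov's theorem it is differentiable almost everywhere, so the first inequality gives the exponent $2/\alpha$. The second shows that $S_W$ is a $2/\alpha$-Hölder image of $\{\xi+G(\xi):\xi\in\Sigma\}\subset\mathbb R^d$, which gives the dimension bound.

For large $n$, Assouad's theorem [5] provides $\psi:\Sigma\to\mathbb R^{n-d}$ with
$$c|\xi-\xi'|^2\le|\psi(\xi)-\psi(\xi')|^\alpha\le|\xi-\xi'|^2.$$
Let $K$ be the product of $\Sigma$ and a closed ball containing $\psi(\Sigma)$. Put
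$$g_0(u,v)=\max_{\zeta\in\Sigma}\big(2|u|^2-|u-\zeta|^2+|v-\psi(\zeta)|^\alpha\big),\qquad g_i=g_0-4u_i\quad(1\le i\le d).$$
Up to affine terms, the functions under the maximum are $|u|^2+|v-\psi(\zeta)|^\alpha$. They are uniformly Lipschitz and uniformly strongly convex of order $\alpha$ on $K$. Also $g_0(u,v)\ge2|u|^2$, with equality when $v=\psi(u)$. Therefore $g_\xi=g_0-4\langle\xi,u\rangle$ is minimized at $x(\xi)=(\xi,\psi(\xi))$. □

**Remark 5.2.** The uniqueness stated in [15, Corollary 4.1] should be read as applying to each $\xi$-solution set, since their union can have dimension $d\alpha/2$. As $\alpha/2<\alpha-1$, the solution sets in Theorem 4.3 are larger still when $n$ is large. They cannot be weakly efficient sets of $d+1$ Lipschitz objectives that are strongly convex of order $\alpha$.

## 6. Conclusions

For admissible problems of order $\alpha>2$ in $\mathbb R^n$, the exponent $1/(\alpha-1)$ improves at almost every weight, and the best guaranteed improvement is exponentially small in $n$. The bound $d(\alpha-1)$ improves at the same rate for packing dimension, and at the rate $\log n/n$ for Hausdorff dimension. These results concern a fixed constraint set and affine dependence on the parameter. The constants in the rates, and the exact values of $\rho_n$, $\mathcal P_n$ and $\mathcal H_n$ for a given $n$, are not determined here.
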